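\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\vh}{\widehat v}
\title{Normalized Gaussian Splatting with Learned Covariances:\\ Optimal Rates for Every Smoothness and a Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized Gaussian splatting (NGS) predicts a field as a convex combination of $N$ observed values. Jo et al.\ (2025) state that it converges at rate $N^{-\beta/(2\beta+q)}$ for a $\beta$-smooth field in $q$ dimensions. Their analysis takes the covariances as given, and in that setting the rate fails for $\beta>2$. We find the optimal convergence exponent when the covariances are learned while every center and value stays at its sample. Isotropic covariances within a factor $1+o(1)$ of one another suffice. They attain the minimax rate $(\sigma^2/N)^{\beta/(2\beta+q)}$ for every $\beta$, provided the noise level $\sigma$ exceeds $N^{-\min(\beta,2)/q}$ by a power of $\log N$. For smaller noise, including exact data, they attain $N^{-\min(\beta,2)/q}$ up to logarithms, and no choice of covariances improves this exponent once $\sigma\le N^{-\min(\beta,2)/q}$. For $\beta>2$ the optimal exponent is therefore discontinuous in the noise level: slightly noisy data allow polynomially faster convergence than exact data.
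\end{abstract}

\section{Introduction}

Gaussian representations are a fast alternative to neural networks for reconstructing physical fields. In the PINGS-X framework for 4D flow MRI, Jo et al.\ (2025) normalize the Gaussians so that each prediction is a convex combination of stored values. Their main theorem treats the centers and values as $N$ random samples. For widths of order $h$, it asserts an error of order $h^\beta+(Nh^q)^{-1/2}$.

Convexity gives stability, but it limits accuracy. Nonnegative weights have a positive second moment, so curvature produces a bias of order $h^2$ however smooth the field is. Jo et al.\ write their proof for $\beta=2$, and its asserted extension to larger $\beta$ is false (Theorem~\ref{th:lower}(b) below). The usual remedies are signed weights, altered values, or a correction computed at each query point. All of them change the estimator.

Splatting has a resource that this analysis leaves unused: each Gaussian learns its own covariance. We therefore ask: \emph{how accurate can NGS be if only the covariances are learned?} Our answer has three parts.
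\begin{itemize}
\item \textbf{Minimax rates for every smoothness.} Changing the widths by a vanishing fraction restores the rate stated by Jo et al.\ for all $\beta$. It also replaces the term $(Nh^q)^{-1/2}$ by the minimax rate, so small widths no longer cost accuracy. The bound extends to derivatives, rough sampling densities, the boundary and the uniform norm.
\item \textbf{Second-order accuracy for exact data.} Widths computed from the centers alone give error $N^{-2/q}$, up to logarithms, when $\beta\ge2$. In four dimensions this is $N^{-1/2}$, whereas the bound of Jo et al.\ with $\beta=2$ is $N^{-1/4}$.
\item \textbf{A noise threshold with matching lower bounds.} For $\beta>2$ the optimal exponent jumps at noise level $N^{-2/q}$. The lower bounds allow arbitrary covariances, so rotations cannot improve the worst-case exponent on either side.
\end{itemize}

\section{Related work}

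\paragraph{Theory of Gaussian splatting.}
With one common covariance, NGS is the estimator of Nadaraya (1964) and Watson (1964). Huang et al.\ (2026) prove the first-order rate $N^{-1/q}$ for normalized Gaussians carrying exact values at quasi-uniform centers. Their higher-order rates, like the approximation results of Daniels and Rigollet (2025), concern unnormalized sums with free coefficients.

\paragraph{Variable bandwidths.}
Reducing bias by giving each sample its own bandwidth goes back to Abramson (1982); see also Hall (1990). The closest regression result we know is that of Nakarmi, Sang and Ge (2021). They obtain bias $O(h^4)$ in one dimension, assuming six derivatives of the regression function and five of the density. Such methods cancel a leading term of the expected error. We instead solve moment equations for the observed sample.

\paragraph{Changing the weights or the data.}
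Query-dependent corrections give nonnegative weights that reproduce linear functions (Hall and Presnell 1999; Arroyo and Ortiz 2006). Higher orders can be reached by adjusting the data (Choi, Hall and Rousson 2000) or by multiplying Gaussians by polynomials (Lanzara, Maz'ya and Schmidt 2007). Doosti and Hall (2016) perturb a simple density estimator until it imitates an accurate pilot, an idea that we borrow. Its regression version (Boroumand et al.\ 2021) rescales the weights after normalization.

\paragraph{Summary and positioning.}
Unrestricted minimax rates are classical (Stone 1980, 1982), and they vary continuously with the noise level (DeVore et al.\ 2025). To our knowledge, it was not known that covariances alone attain them for every smoothness, or at what noise level this stops being possible.

\section{Preliminaries}

\subsection{Normalized Gaussian splatting}
Given samples $(\mu_i,v_i)\in\R^q\times\R^p$ and positive definite matrices $\Sigma_i$, the NGS prediction is
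\begin{equation}\label{eq:ngs}
\vh(x)=\sum_{i=1}^Nw_i(x)v_i,\qquad w_i=\frac{z_i}{\sum_jz_j},\qquad
z_i(x)=e^{-\frac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)}.
\end{equation}
The target is $v(x)=\E[v_1\mid\mu_1=x]$. For prescribed covariances, Theorem~1 of Jo et al.\ states that
\begin{equation}\label{eq:source}
\vh(x)-v(x)=O_p\Bigg(\frac1N\sum_i(\operatorname{tr}\Sigma_i)^{\beta/2}+\sqrt{\frac1{N^2}\sum_i(\det\Sigma_i)^{-1/2}}\Bigg).
\end{equation}

\subsection{Sampling model}
Let $Q=[0,1]^q$ and $Q_0=[\frac14,\frac34]^q$. Fix $\beta>0$ and $L\ge1$, and put $\ell=\lceil\beta\rceil-1$ and $\beta_*=\min(\beta,2)$. We always assume the following.
\begin{itemize}
\item[(i)] (Sampling) The pairs $(\mu_i,v_i)$ are i.i.d.\ with $\E|v_1|\le L$. On $Q$, the law of $\mu_1$ has a density $f$ with $1/L\le f\le L$.
\item[(ii)] (Smoothness) On $Q$, the derivatives of $v$ of orders $0,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.
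\item[(iii)] (Noise) When $\mu_i\in Q$, we have $v_i=v(\mu_i)+\sigma\eps_i$ with $\E[\eps_i\mid\mu_i]=0$ and $\E[|\eps_i|^2\mid\mu_i]\le L$. The level $\sigma\in[0,1]$ may depend on $N$.
\end{itemize}
Three further conditions, again imposed only on $Q$, are used where stated.
\begin{itemize}
\item[(iv)] (Regular design) $f$ is $L$-Lipschitz.
\item[(v)] (Nondegenerate noise) $\E\big[((1,\eps_i)\cdot a)^2\,\mathbf 1\{|\eps_i|\le L\}\mid\mu_i\big]\ge|a|^2/L$ for all $a\in\R^{1+p}$.
\item[(vi)] (Sub-Gaussian noise) $\E[\exp(|\eps_i|^2/L)\mid\mu_i]\le2$.
\end{itemize}
For large $L$, condition (v) holds for any fixed noise law with nonsingular covariance, including discrete laws. Supplementary~A explains how the setting of Jo et al.\ gives (i)--(v) with $\sigma=1$.

\section{Proposed method}

\subsection{Covariance calibration and its convergence}

\paragraph{Motivation.}
Noisy values lie on both sides of the field. Near a minimum, giving slightly more weight to the low values would cancel the curvature bias while keeping every weight positive. The difficulty is that (\ref{eq:ngs}) has no weight parameters, and one set of covariances must serve all query points.

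\paragraph{Our solution.}
We first randomize the widths slightly. Gaussians of different widths are linked by the heat equation, and this lets a small change of widths imitate a small change of weights. We compute that change by matching polynomial moments in each cell of a grid. The moments of the centers are corrected so that the first-order error cancels between neighboring cells. The moments of the residuals are corrected so that the prediction follows a local polynomial pilot.

\begin{theorem}\label{th:main}
There is $K=K(q,p,\beta)$ with the following property. Assume (i)--(iii), and let
\[
\lambda=(\log N)^K,\qquad(\lambda/N)^{1/q}\le h\le1/\lambda,\qquad H=\max\big\{h,(\sigma^2/N)^{1/(2\beta+q)}\big\}.
\]
In each case below, a randomized rule computes, from the sample and $(h,\beta,\sigma,L)$, covariances
\[
\Sigma_i=h_i^2I,\qquad h^2\le h_i^2\le\big(1+(\log N)^{-2}\big)h^2,
\]
that do not depend on $x$ and for which (\ref{eq:ngs}) satisfies the stated bound.
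\begin{itemize}
\item[(a)] Under (iv), a rule that uses only the centers gives, for every $x\in Q_0$,
\begin{equation}\label{eq:a}
\vh(x)-v(x)=O_p\Big(h^{\beta_*}+\sqrt{\sigma^2/(Nh^q)}\Big).
\end{equation}
\item[(b)] Under (iv) and (v), if $\beta\ge2$ and $\sigma\ge\lambda h^2$, then for every $x\in Q_0$ and $|\alpha|\le\ell$,
\begin{equation}\label{eq:b}
\partial^\alpha\vh(x)-\partial^\alpha v(x)=O_p\big(H^{\beta-|\alpha|}\big).
\end{equation}
\item[(c)] Under (v), if $\beta\ge1$ and $\sigma\ge\lambda h$, then (\ref{eq:b}) holds without (iv). If moreover all centers lie in $Q$ and $1/h$ is an integer, it holds for every $x\in Q$.
\end{itemize}
If (vi) also holds, replace $\sigma^2$ by $\sigma^2\log N$ in (\ref{eq:a}) and in $H$. The bounds then hold for the supremum over the indicated $x$. All $O_p$ constants depend only on $q,p,\beta,L$.
\end{theorem}

The proof is in Supplementary~B.

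\paragraph{Remark.}
For $\sigma=1$ and $\alpha=0$, the bound (\ref{eq:b}) is $h^\beta+N^{-\beta/(2\beta+q)}$. Up to a constant, this is never larger than the right side of (\ref{eq:source}). At the smallest admissible $h$, that right side decays only logarithmically, while (\ref{eq:b}) is still minimax. For $\beta>2$, (\ref{eq:b}) also controls the first and second derivatives that enter a Navier--Stokes residual.

\subsection{The limits of covariance learning}

\paragraph{Motivation.}
Parts (b) and (c) let the covariances depend on the values, and they require a minimum amount of noise. Both features are necessary. Consider the \emph{Gaussian model}: $p=1$, the centers are uniform on $Q$, and the $\eps_i$ are independent standard normal variables. Let $x_0$ be the midpoint of $Q$, and take $L$ large in terms of $q$ and $\beta$.

\begin{theorem}\label{th:lower}
There is $c_0=c_0(q,\beta)>0$ such that, in the Gaussian model with $N$ large, each of the following bounds holds with probability at least $c_0$.
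\begin{itemize}
\item[(a)] For any estimator, there is a $v$ satisfying (ii) for which the error at $x_0$ is at least $c_0\max\{N^{-\beta/q},(\sigma^2/N)^{\beta/(2\beta+q)}\}$.
\item[(b)] If $v(x)=|x-x_0|^2$ and the covariances are chosen without using the values, then $\vh(x_0)-v(x_0)\ge c_0(\sigma^2/N)^{2/(4+q)}$.
\item[(c)] If $v(x)=|x-x_0|^2$ and $\sigma\le N^{-2/q}$, then $\vh(x_0)-v(x_0)\ge N^{-2/q}$ for all covariances.
\item[(d)] If $v(x)=x_1+\dots+x_q$ and $\sigma\le N^{-1/q}$, then $\vh(0)-v(0)\ge N^{-1/q}$ for all covariances.
\end{itemize}
\end{theorem}

Part (a) is the classical minimax bound. Part (b) is the familiar saturation of positive smoothers, and it contradicts (\ref{eq:source}) for $\beta>2$, $\sigma=1$ and $\Sigma_i=N^{-2/(2\beta+q)}I$. Parts (c) and (d) show that, at the smallest $h$ and for $\beta>2$, the noise conditions of Theorem~\ref{th:main} are necessary up to logarithms, on $Q_0$ and on $Q$ respectively.

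\begin{corollary}\label{cor}
Assume (i)--(v). There are $K'=K'(q,p,\beta)$ and learned isotropic covariances such that, for every $x\in Q_0$,
\[
\vh(x)-v(x)=\begin{cases}
O_p\big((\sigma^2/N)^{\beta/(2\beta+q)}\big)&\text{if }\sigma\ge N^{-\beta_*/q}(\log N)^{K'},\\
O_p\big(N^{-\beta_*/q}(\log N)^{K'}\big)&\text{otherwise.}
\end{cases}
\]
For $\sigma=N^{-\nu}$ with $0\le\nu\le\infty$, the best worst-case rate of (\ref{eq:ngs}) over all covariance rules is $N^{-e(\nu)}$ up to logarithms, where
\[
e(\nu)=\begin{cases}\beta(1+2\nu)/(2\beta+q)&\text{if }\nu<\beta_*/q,\\ \beta_*/q&\text{if }\nu\ge\beta_*/q.\end{cases}
\]
No logarithm is lost when $\nu<\beta_*/q$. The exponent is the same for isotropic, axes-aligned and arbitrary covariances.
\end{corollary}

\paragraph{Remark.}
For $q=\beta=4$, the exponent rises from $1/3$ toward $2/3$ as $\nu$ goes from $0$ to $1/2$, and then drops to $1/2$. For comparison, the classical analysis of one common bandwidth gives $1/4$ at $\sigma=1$. At $\sigma=0$ its bound is $h^2+h(Nh^q)^{-1/2}$, which gives $1/3$.

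\subsection{Calibration procedure}

\paragraph{Initialization.}
Put $m=\lceil(\log N)^2\rceil$ and $n=Nh^q$. A \emph{cell} is a cube $c+[0,h)^q\subset Q$ with $c\in h\mathbb Z^q$, and we name it by its corner $c$. We write $i\in c$ if the cell contains $\mu_i$, set $u_i=(\mu_i-c)/h$, and let $n_c$ count these indices.

Covariances have the form $h^2tI$, where $t=1+s/m$ and $s\in[0,1]$. Draw the initial parameters $s_i$ independently and uniformly from $[0,1]$, and denote the final ones by $s_i'$. For $i\in c$ and $x=c+hy$,
\[
z_i(x)=G_y(u_i,s_i'),\qquad G_y(u,s)=e^{-|y-u|^2/(2t)}.
\]
Let $\Pi$ be the polynomials in $(u,s)$ of total degree at most $m$. For a function $F$ on $\B=[0,1]^q\times[0,1]$, set
\[
E_cF=\frac1n\sum_{i\in c}F(u_i,s_i),\qquad JF=\int_\B F,\qquad J_j^kF=\int_{\B\cap\{u_j=k\}}tF\quad(k=0,1).
\]
On such functions $\partial_j$ means $\partial/\partial u_j$. Define the commuting operators $X_j=u_j+t\partial_j$ and, for $k=0,1$,
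\begin{equation}\label{eq:T}
\mathcal L_k=m\partial_s-\tfrac12\Delta_u-\frac{k+q/2}{t},\qquad
T_kF=F-\frac{m+1}{k+q/2}\big[(\mathcal L_kF)(u,1)-(\mathcal L_kF)(u,0)\big].
\end{equation}

\paragraph{Correction for the centers.}
In cases (a) and (b), put
\[
\rho_c=\min_{c'}\big(n_{c'}/n+L|c-c'|_1\big),\qquad\Lambda_c=(\rho_cJ-E_c)\circ T_1,
\]
where the minimum is over cells. In case (c), put $\rho_c=0$ and $\Lambda_c=0$.

\paragraph{Correction for the values.}
This step is used in cases (b) and (c). Divide $Q$ into equal cubes $A$ with side in $[H,2H]$. On each, fit a polynomial $g_A$ of degree $\ell$ by least squares, taking $g_A=0$ if the fit is not unique. The pilot is $g=\sum_A\phi_Ag_A$. Here $(\phi_A)$ is a smooth partition of unity on $Q$, with $\phi_A$ supported within distance $H$ of $A$ and $|\partial^\gamma\phi_A|\le C_\gamma H^{-|\gamma|}$.

Let $P_c$ be the Taylor polynomial of $g$ at $c$ of degree $\ell$. Put $b_{c,j}=h\,\partial g(c)/\partial x_j$ in case (b) and $b_{c,j}=0$ in case (c). Define a polynomial $\pi_c$ and residuals $r_i$, $i\in c$, by
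\[
P_c(c+hy)=g(c)+\sum_jb_{c,j}y_j+\pi_c(y),\qquad v_i=g(c)+\sum_jb_{c,j}u_{ij}+\sigma r_i.
\]
With $W_{c,j}=\rho_cb_{c,j}$ and coordinate vectors $e_j$, define the $\R^p$-valued functionals
\begin{align}
R_cF&=\frac1n\sum_{i\in c}r_iF(u_i,s_i),\qquad\qquad\Theta_c=(\sigma^{-1}D_c-R_c)\circ T_0,\notag\\
D_cF&=(E_c+\Lambda_c)\big(\pi_c(X)F\big)+\sum_j(W_{c,j}-W_{c+he_j,j})J_j^1F.\label{eq:D}
\end{align}
The $j$th term of the last sum is omitted if $c+he_j$ is not a cell.

\paragraph{Update.}
Let $E_c'$ and $R_c'$ be $E_c$ and $R_c$ with $s_i'$ in place of $s_i$. In each cell we solve
\begin{equation}\label{eq:moments}
E_c'F=(E_c+\Lambda_c)F,\qquad R_c'F=(R_c+\Theta_c)F\qquad\text{for all }F\in\Pi,
\end{equation}
using only the first equation in case (a). The solution comes from the contraction in Lemma~\ref{lem:steer}. Where that lemma does not apply, and for centers in no cell, we keep $s_i'=s_i$. The pilot is then discarded, and predictions use (\ref{eq:ngs}) alone.

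\section{Conclusion}
Learning the covariances removes the second-order barrier of NGS without changing any center or value and without giving up convexity. It does so precisely when the noise exceeds $N^{-2/q}$, up to logarithms. Below that level, the range of the observed values limits the accuracy, and calibrated isotropic Gaussians reach that limit up to logarithms.

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abramson, I. S. 1982. On bandwidth variation in kernel estimates: a square root law. \emph{Ann. Statist.} 10.

Arroyo, M.; Ortiz, M. 2006. Local maximum-entropy approximation schemes. \emph{Int. J. Numer. Methods Eng.} 65.

Bondarenko, A.; Radchenko, D.; Viazovska, M. 2013. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.} 178.

Boroumand, F.; Shakeri, M. T.; Kordzakhia, N.; Salehi, M.; Doosti, H. 2021. Tilted nonparametric regression function estimation. arXiv:2102.02381.

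Cabez\'on, R. M.; Garc\'ia-Senz, D.; Figueira, J. 2017. SPHYNX: an accurate density-based SPH method for astrophysical applications. arXiv:1607.01698.

Choi, E.; Hall, P.; Rousson, V. 2000. Data sharpening methods for bias reduction in nonparametric regression. \emph{Ann. Statist.} 28.

Daniels, M.; Rigollet, P. 2025. Splat regression models. arXiv:2511.14042.

DeVore, R.; Nowak, R. D.; Parhi, R.; Petrova, G.; Siegel, J. W. 2025. Optimal recovery meets minimax estimation. arXiv:2502.17671.

Doosti, H.; Hall, P. 2016. Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. \emph{J. R. Stat. Soc. B} 78.

Hall, P. 1990. On the bias of variable bandwidth curve estimators. \emph{Biometrika} 77.

Hall, P.; Presnell, B. 1999. Intentionally biased bootstrap methods. \emph{J. R. Stat. Soc. B} 61.

Huang, H.; Li, M.; Gao, Z.; Zhou, X.; Huang, X.; Sun, X. 2026. FluidSplat: reconstructing physical fields from sparse sensors via Gaussian primitives. arXiv:2605.18866.

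Jo, S.; Hong, S. Y.; Kim, J.; Kang, S.; Choi, A.; An, D.-G.; Song, S.; Hong, J. H. 2025. PINGS-X: physics-informed normalized Gaussian splatting with axes alignment for efficient super-resolution of 4D flow MRI. arXiv:2511.11048.

Lanzara, F.; Maz'ya, V.; Schmidt, G. 2007. Approximate approximations from scattered data. \emph{J. Approx. Theory} 145.

Nadaraya, E. A. 1964. On estimating regression. \emph{Theory Probab. Appl.} 9.

Nakarmi, J.; Sang, H.; Ge, L. 2021. Variable bandwidth kernel regression estimation. \emph{ESAIM Probab. Stat.} 25.

Stone, C. J. 1980. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8.

Stone, C. J. 1982. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Watson, G. S. 1964. Smooth regression analysis. \emph{Sankhy\=a A} 26.
\par}

\clearpage
\appendix
\setcounter{secnumdepth}{2}
\begin{center}{\LARGE Supplementary Material}\end{center}

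\section{Clarifications}

\paragraph{The setting of Jo et al.}
Their theorem assumes a joint density and local smoothness of integer order $\beta\ge1$. Their proof uses smoothness of the marginal density, its positivity at $x$, and a locally bounded conditional variance. Rescaling a small cube around $x$ to $Q$ then gives (i)--(iv) with $\sigma=1$. If the joint density is continuous, it is bounded below near some point $(x,y_0)$. For centers near $x$, the conditional density of the noise is then bounded below on a fixed ball, which gives (v).

\paragraph{Conventions.}
Throughout, $N$ is large and $\delta=\lambda^{-1/4}$, so that $h\le\delta^4$ and $n^{-1/2}\le\delta^2$. Constants $C$ depend only on $q,p,\beta,L$, and exponents $\kappa$ only on $q,p,\beta$. Both may change between lines. We choose $K$ last, so that $m^\kappa\delta\to0$ for each of the finitely many $\kappa$ that occur.

A quantity is \emph{negligible} if it is at most $N^Ce^{-m/C}$ in size, and hence smaller than every power of $1/N$. The symbol $\simeq$ denotes equality up to a negligible term. We write $\|F\|=\sup_\B|F|$. By the Markov brothers' inequality, every first partial derivative of $F\in\Pi^d$ has norm at most $2m^2\|F\|$.

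\section{Proofs of main theoretical results}

\subsection{Changing moments by changing widths}

Moving equally weighted nodes to match polynomial moments is an idea from the construction of designs (e.g., Bondarenko, Radchenko and Viazovska 2013). Here only the coordinate $s$ can move.

\begin{lemma}\label{lem:steer}
Take finitely many points $(u_i,s_i)\in\B$ and vectors $\psi_i\in\R^d$ with $|\psi_i|\le\Psi$. For $a,a'\in\Pi^d$, put
\[
[a]_i=\psi_i\cdot a(u_i,s_i),\qquad\langle a,a'\rangle=\frac1n\sum_is_i(1-s_i)[a]_i[a']_i,\qquad|a|_*=\langle a,a\rangle^{1/2}.
\]
Suppose that $\|a\|\le M|a|_*$ on $\Pi^d$. Let $\Lambda$ be a linear functional on $\Pi^d$ that vanishes on polynomials independent of $s$ and satisfies $|\Lambda F|\le\|F\|/(2\Psi m^2M^2)$. Then there are $s_i'\in[0,1]$ with
\begin{equation}\label{eq:steer}
\frac1n\sum_i\psi_i\cdot\big(F(u_i,s_i')-F(u_i,s_i)\big)=\Lambda F\qquad(F\in\Pi^d).
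\end{equation}
\end{lemma}

\begin{proof}
Work in the Euclidean space $V=\partial_s\Pi^d$, on the ball $|a|_*\le\varrho:=1/(\Psi m^2M)$. There $|[a]_i|\le1$, so
\[
s_i(a):=s_i+s_i(1-s_i)[a]_i\in[0,1].
\]
Define $\Phi(a)\in V$ by requiring $\langle\Phi(a),\partial_sF\rangle$ to equal the left side of (\ref{eq:steer}) with $s_i'=s_i(a)$. Define $a_0\in V$ by $\langle a_0,\partial_sF\rangle=\Lambda F$. Both are well defined, because both sides of (\ref{eq:steer}) vanish when $\partial_sF=0$. The choice $F=\int_0^sa_0$ has $\|F\|\le M|a_0|_*$, and it gives $|a_0|_*\le\varrho/2$.

We have $\Phi(0)=0$. For $a',a''\in V$, the derivative of $\Phi$ satisfies
\[
\langle\Phi'(a)a'-a',a''\rangle=\frac1n\sum_is_i(1-s_i)[a']_i\;\psi_i\cdot\big(a''(u_i,s_i(a))-a''(u_i,s_i)\big).
\]
The last scalar product is at most $\Psi\cdot2m^2M|a''|_*\cdot\frac14|[a]_i|$ in size. By Cauchy--Schwarz, $\Phi'(a)-I$ has operator norm at most $\frac12\Psi m^2M|a|_*\le\frac12$. Hence $a\mapsto a+a_0-\Phi(a)$ is a $\frac12$-contraction of the ball into itself. Its fixed point satisfies $\Phi(a)=a_0$, which is (\ref{eq:steer}).
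\end{proof}

Widths cannot change the moments that depend on $u$ alone. The next lemma shows that this restriction costs nothing when the test functions are Gaussians.

\begin{lemma}\label{lem:heat}
The operators $T_k$ map $\Pi$ into $\Pi$, satisfy $\|T_kF\|\le Cm^2\|F\|_{C^2(\B)}$, and annihilate functions independent of $s$. Moreover,
\begin{equation}\label{eq:heat}
T_0G_y=G_y,\qquad T_1(t\partial_jG_y)=t\partial_jG_y=(y_j-u_j)G_y,\qquad X_jG_y=y_jG_y.
\end{equation}
For $|\alpha|\le\ell$ and $y\in\R^q$, both $\partial_y^\alpha G_y$ and $\partial_y^\alpha(t\partial_jG_y)$ lie within $Ce^{-m}$ of $\Pi$ in $C^{\ell+4}(\B)$.
\end{lemma}

\begin{proof}
The first two claims are immediate from (\ref{eq:T}). If $F=F(u)$, the bracket in (\ref{eq:T}) equals $(k+q/2)(1-\frac m{m+1})F$, so $T_kF=0$.

Since $m\partial_s=\partial_t$, differentiation gives $(m\partial_s-\frac12\Delta_u)G_y=\frac q{2t}G_y$. Thus $\mathcal L_0G_y=0$ and $\mathcal L_1(t\partial_jG_y)=0$. Together with $t\partial_jG_y=(y_j-u_j)G_y$, this proves (\ref{eq:heat}).

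On the complex polydisc $|u_j|\le8$, $|s|\le8$, we have $t=1+O(1/m)$ and $\operatorname{Re}\sum_j(y_j-u_j)^2/t\ge|y|^2/2-C$. The two functions in the last claim are therefore holomorphic and bounded there, uniformly in $y$. By Cauchy's estimates, their Taylor coefficients of total degree $k$ are at most $C8^{-k}$. The tail beyond degree $m$ has $C^{\ell+4}(\B)$ norm at most $C\sum_{k>m}k^{q+\ell+4}8^{-k}\le Ce^{-m}$.
\end{proof}

\subsection{Estimates for the sample}

\begin{lemma}\label{lem:design}
With probability tending to one, $\sum_{i\le N}|v_i|\le N^2$ and every cell satisfies $n/C\le n_c\le Cn$ and
\begin{equation}\label{eq:gram0}
\frac1n\sum_{i\in c}s_i(1-s_i)a(u_i,s_i)^2\ge m^{-2q-5}\|a\|^2\qquad(a\in\Pi).
\end{equation}
Under (v), we may add that
\begin{equation}\label{eq:gram}
\frac1n\sum_{i\in c,\ |\eps_i|\le L}s_i(1-s_i)\big((1,\eps_i)\cdot a(u_i,s_i)\big)^2\ge m^{-2q-5}\|a\|^2\qquad(a\in\Pi^{1+p}).
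\end{equation}
In cases (a) and (b), we may add that
\begin{equation}\label{eq:rho}
|\rho_c|\le C,\qquad|\rho_c-\rho_{c+he_j}|\le Lh,\qquad|E_cF-\rho_cJF|\le\delta\|F\|\quad(F\in\Pi).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\sum|v_i|$ follows from (i). Suppose that $\xi_1,\dots,\xi_N$ are i.i.d., bounded by $B$, and zero unless $i\in c$. Bernstein's inequality gives $|n^{-1}\sum_i(\xi_i-\E\xi_i)|\le CBm/\sqrt n$, except with probability $2e^{-m}$.

The tensor Legendre basis of $\Pi$ is orthonormal in $L^2(\B)$. It has at most $m^\kappa$ elements, each bounded by $m^\kappa$, and the coefficients of $F$ are bounded by $\|F\|$. Apply Bernstein's inequality to the entries, in this basis, of $E_c$ and of the two quadratic forms. There are at most $N$ cells. Hence, with probability tending to one, $E_cF$ and the forms differ from their means by at most $m^\kappa\delta^2\|F\|$ and $m^\kappa\delta^2\|a\|^2$ in all cells. Taking $F=1$ bounds $n_c$.

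By (i) and (v), the mean of either form is at least $L^{-2}\int_\B s(1-s)|a|^2$. By the Markov brothers' inequality, $|a|\ge\|a\|/2$ on a subcube of $\B$ of side $1/(Cm^2)$. The mean is thus at least $m^{-2q-4}\|a\|^2/C$, which proves (\ref{eq:gram0}) and (\ref{eq:gram}).

Under (iv), the mean of $E_cF$ is $f(c)JF+O(h\|F\|)$. In particular, $|n_c/n-f(c)|\le m^\kappa\delta^2$ for all $c$. Since $f(c')+L|c-c'|_1\ge f(c)$, also $|\rho_c-f(c)|\le m^\kappa\delta^2$. This gives the first and third bounds in (\ref{eq:rho}). The second follows from the definition of $\rho_c$.
\end{proof}

Let $\tau_x$ be the Taylor polynomial of $v$ at $x$ of degree $\ell$. We measure the error of the pilot by
\[
\Gamma(x)=\max_{|\gamma|\le\ell+1}H^{|\gamma|-\beta}\,|\partial^\gamma(g-\tau_x)(x)|.
\]
Thus $H^{\beta-|\gamma|}\Gamma(x)$ bounds $|\partial^\gamma(g-v)(x)|$ for $|\gamma|\le\ell$, and it bounds $|\partial^\gamma g(x)|$ for $|\gamma|=\ell+1$. We use \emph{uniform version} to mean that (vi) holds and $H$ is enlarged as in Theorem~\ref{th:main}. The next lemma is the standard local polynomial estimate.

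\begin{lemma}\label{lem:pilot}
There is an event $\mathcal E$ with probability tending to one such that $\sup_{x\in Q}\E[\mathbf 1_{\mathcal E}\Gamma(x)^2]\le C$. In the uniform version, $\sup_Q\Gamma\le C$ with probability tending to one.
\end{lemma}

\begin{proof}
Use the monomials $((x-x_A)/H)^\gamma$, $|\gamma|\le\ell$, where $x_A$ is a corner of $A$. Let $\mathcal E$ be the event that, for every $A$, their empirical Gram matrix divided by $NH^q$ has all eigenvalues in $[1/C,C]$. It depends only on the centers. Since $NH^q\ge\lambda$, Bernstein's inequality and (i) show that its probability tends to one.

Least squares reproduces polynomials of degree $\ell$. On $\mathcal E$, each coefficient of $g_A-\tau_{x_A}$ therefore has the form
\[
\sum_{\mu_i\in A}\omega_i\big(v(\mu_i)-\tau_{x_A}(\mu_i)+\sigma\eps_i\big).
\]
The sum has at most $CNH^q$ terms, and the weights depend only on the centers and satisfy $|\omega_i|\le C/(NH^q)$. Its conditional mean is $O(H^\beta)$ by (ii). Its conditional variance is at most $C\sigma^2/(NH^q)\le CH^{2\beta}$. In the uniform version, it is sub-Gaussian with variance proxy $CH^{2\beta}/\log N$, so all coefficients are $O(H^\beta)$ with probability tending to one.

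Finally, $g-\tau_x=\sum_A\phi_A\{(g_A-\tau_{x_A})+(\tau_{x_A}-\tau_x)\}$. At most $C$ terms contribute at $x$, and for these (ii) gives $|\partial^\gamma(\tau_{x_A}-\tau_x)(x)|\le CH^{\beta-|\gamma|}$. Leibniz's rule proves both claims.
\end{proof}

\subsection{Proof of Theorem 1}

We work on the event of Lemma~\ref{lem:design} and, in cases (b) and (c), on $\mathcal E$. For an admissible point $x$, put $y_c=(x-c)/h$. Let $\mathcal N(x)$ be the set of cells with $|y_c|_\infty\le m$. If $x\in Q_0$, this is a full rectangular block of cells whose neighbors are also cells, because $mh\to0$.

\paragraph{Step 1: good cells.}
In case (a), call every cell \emph{good}. In cases (b) and (c), call $c$ good if
\begin{equation}\label{eq:good}
\Big|\frac1n\sum_{i\in c}\eps_iF(u_i,s_i)\Big|\le\delta\|F\|\quad(F\in\Pi),\qquad H^\beta\Gamma(c')\le\delta\sigma,
\end{equation}
where $c'$ ranges over $c$ and those $c+he_j$ that are cells.

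We have $H^\beta\le m\delta^2\sigma$. Indeed, if $H=h$, the hypotheses of (b) or (c) give $h^\beta\le\sigma/\lambda$. Otherwise $H^\beta\le\sigma\sqrt{\log N/(NH^q)}$ and $NH^q\ge\lambda$.

Apply Chebyshev's inequality to the sum in (\ref{eq:good}) for each Legendre basis element, and apply it to $\Gamma(c')$ using Lemma~\ref{lem:pilot}. The probability that $\mathcal E$ holds and a given cell is not good is at most $m^\kappa/(n\delta^2)+Cm^2\delta^2\le m^\kappa\delta^2$. For each $x$, all of the at most $(2m+1)^q$ cells in $\mathcal N(x)$ are therefore good with probability tending to one.

In the uniform version, the basis sums are conditionally sub-Gaussian with variance proxy $m^\kappa/n$. The first condition in (\ref{eq:good}) then fails with probability at most $m^\kappa\exp(-n\delta^2/m^\kappa)\le e^{-m}$. With Lemma~\ref{lem:pilot}, this shows that all cells are good with probability tending to one.

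\paragraph{Step 2: the equations (\ref{eq:moments}) are solvable in good cells.}
By Lemma~\ref{lem:heat}, $\Lambda_c$ and $\Theta_c$ vanish on polynomials independent of $s$. By (\ref{eq:rho}), or trivially in case (c), $|\Lambda_cF|\le m^\kappa\delta\|F\|$ on $\Pi$. In case (a), Lemma~\ref{lem:steer} now applies with $\psi_i=1$ and $M=m^{q+3}$, by (\ref{eq:gram0}).

In case (b), we have $h^2\le\delta\sigma$ and $\nabla v$ is Lipschitz. Also, (\ref{eq:good}) and $h\le H$ give $h^{|\gamma|}|\partial^\gamma(g-v)(c')|\le\delta\sigma$ for $|\gamma|\le\ell$. Taylor's theorem and (\ref{eq:rho}) yield
\begin{equation}\label{eq:small}
|r_i-\eps_i|\le C\delta,\qquad|\text{coefficients of }\pi_c|\le C\delta\sigma,\qquad|W_{c,j}-W_{c+he_j,j}|\le C\delta\sigma.
\end{equation}
For the last bound, note that $W_{c',j}=h\rho_{c'}\,\partial v(c')/\partial x_j+O(\delta\sigma)$, and that the main term changes by $O(h^2)$ between neighbors. In case (c), (\ref{eq:small}) holds because $h\le\delta\sigma$, $v$ is Lipschitz and $W_{c,j}=0$.

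By (\ref{eq:good}) and (\ref{eq:small}), $|R_cF|\le C\delta\|F\|$ on $\Pi$. For every smooth $F$, we have $|(E_c+\Lambda_c)F|\le m^\kappa\|F\|_{C^2}$, and so $|D_cF|\le m^\kappa\delta\sigma\|F\|_{C^{\ell+2}}$. Hence $|\Theta_cF|\le m^\kappa\delta\|F\|$ on $\Pi$.

We move only the indices $i\in c$ with $|r_i|\le L+1$, and for them we take $\psi_i=(1,r_i)$. They include all indices in (\ref{eq:gram}). Replacing $\eps_i$ by $r_i$ changes the square root of the left side of (\ref{eq:gram}) by at most $C\delta\|a\|$. Therefore $\|a\|\le m^{q+3}|a|_*$ on $\Pi^{1+p}$. Lemma~\ref{lem:steer} applies to
\[
\Lambda(F_0,\dots,F_p)=\Lambda_cF_0+\sum_{k=1}^p(\Theta_cF_k)_k
\]
and gives (\ref{eq:moments}). This step is deterministic, so no independence between the pilot and the residuals is needed.

\paragraph{Step 3: from polynomials to Gaussians.}
In a good cell, all functionals in (\ref{eq:moments}) have norm at most $N^C$ on $C^{\ell+4}(\B)$. Here we use $|v_i|\le N^2$ and, in cases (b) and (c), $\sigma\ge N^{-2}$. By Lemma~\ref{lem:heat}, (\ref{eq:moments}) extends with negligible error to $G_y$, to $t\partial_jG_y$, and to their $y$-derivatives of order at most $\ell$. Using (\ref{eq:heat}) and integrating in $u_j$, we obtain
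\begin{align}
E_c'(t\partial_jG_y)&\simeq\rho_c(J_j^1-J_j^0)G_y&&\text{in cases (a), (b)},\label{eq:first}\\
\sigma R_c'G_y\simeq D_cG_y,\qquad E_c'G_y&\simeq(E_c+\Lambda_c)G_y&&\text{in cases (b), (c)}.\label{eq:second}
\end{align}
Adjacent cells share a face, so
\begin{equation}\label{eq:face}
J_j^1G_{y_c}=J_j^0G_{y_{c+he_j}}.
\end{equation}
For $x\in Q_0$, the outer faces of $\mathcal N(x)$ are at distance at least $(m-1)h$ from $x$. Their face integrals are negligible, together with their derivatives.

Put $Z_c=\sum_{i\in c}z_i$ and $Z=\sum_{i\le N}z_i$. Call a center \emph{far} if it lies in no cell of $\mathcal N(x)$. Far centers are also at distance at least $(m-1)h$ from $x$, so their $z_i$ and its derivatives are negligible at $x$. The bounds on $n_c$ give, for $|\gamma|\le\ell+1$,
\begin{equation}\label{eq:Z}
Z(x)\ge n/C,\qquad|\partial^\gamma Z_c(x)|\le Cnh^{-|\gamma|}e^{-|y_c|^2/4},\qquad\sum_i|\partial^\gamma z_i(x)|\le Cnh^{-|\gamma|}.
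\end{equation}
These bounds hold for every choice of $s_i'\in[0,1]$. From now on, assume that all cells of $\mathcal N(x)$ are good.

\paragraph{Step 4: case (a).}
The first moment of a Gaussian is a derivative, a fact also used in particle hydrodynamics (Cabez\'on, Garc\'ia-Senz and Figueira 2017). By (\ref{eq:heat}), (\ref{eq:first}), (\ref{eq:face}) and summation by parts,
\[
\sum_{c\in\mathcal N(x)}\sum_{i\in c}z_i(x)(\mu_i-x)_j=-nh\sum_{c\in\mathcal N(x)}E_c'(t\partial_jG_{y_c})\simeq nh\sum_{c\in\mathcal N(x)}(\rho_{c+he_j}-\rho_c)J_j^1G_{y_c}.
\]
This is $O(nh^2)$ by (\ref{eq:rho}). Over the same indices, $\sum z_i(x)|\mu_i-x|^{\beta_*}\le Cnh^{\beta_*}$. Expand $v$ at $x$, to first order if $\beta>1$ and to order zero otherwise. Dividing by $Z(x)$ gives
\[
\vh(x)-v(x)=O(h^{\beta_*})+\sigma\sum_{\mu_i\in Q}w_i(x)\eps_i.
\]
The weights depend only on the centers and the $s_i$, and $\sum_iw_i(x)^2\le1/Z(x)\le C/n$. Chebyshev's inequality proves (\ref{eq:a}).

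Under (vi), a union bound shows that the last sum is $O_p(\sqrt{\log N/n})$ simultaneously on a net of $Q_0$ of mesh $N^{-3}$. By (\ref{eq:Z}), its gradient is at most $Ch^{-1}\max_i|\eps_i|$, which is below $N^2$ with probability tending to one. The bound therefore extends to all of $Q_0$.

\paragraph{Step 5: cases (b) and (c).}
For $i\in c$ and $y=y_c$, the definitions give
\[
v_i-P_c(x)=\sigma r_i+\sum_jb_{c,j}(u_{ij}-y_j)-\pi_c(y).
\]
Multiply by $z_i(x)/n$ and sum over $i\in c$. Using (\ref{eq:first}), (\ref{eq:second}), (\ref{eq:D}) and $\pi_c(X)G_y=\pi_c(y)G_y$, we obtain, for $c\in\mathcal N(x)$,
\begin{align*}
\frac1n\sum_{i\in c}z_i(x)\big(v_i-P_c(x)\big)
&=\sigma R_c'G_y-\sum_jb_{c,j}E_c'(t\partial_jG_y)-\pi_c(y)E_c'G_y\\
&\simeq\sum_j(W_{c,j}-W_{c+he_j,j})J_j^1G_y-\sum_jW_{c,j}(J_j^1-J_j^0)G_y\\
&=\sum_j\big(W_{c,j}J_j^0G_y-W_{c+he_j,j}J_j^1G_y\big).
\end{align*}
In case (c), the right side is zero. In case (b), its sum over $\mathcal N(x)$ telescopes by (\ref{eq:face}) and leaves only the outer faces. In both cases, the first term of
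\[
Z(\vh-g)=\sum_{c\in\mathcal N(x)}\sum_{i\in c}z_i(v_i-P_c)+\sum_{c\in\mathcal N(x)}Z_c(P_c-g)+\sum_{i\text{ far}}z_i(v_i-g)
\]
is therefore negligible at $x$. So are its derivatives of order at most $\ell$, taken with the index set $\mathcal N(x)$ held fixed. The third term and its derivatives are at most a negligible multiple of $1+\Gamma(x)$. For the second term, Taylor's formula gives, for $|\gamma|\le\ell$,
\[
|\partial^\gamma(P_c-g)(x)|\le C(h|y_c|)^{\ell+1-|\gamma|}H^{\beta-\ell-1}\,\overline\Gamma_c(x),\qquad\overline\Gamma_c(x)=\int_0^1\Gamma(c+\theta(x-c))\,d\theta.
\]
Now divide by $Z$, and use Leibniz's rule, (\ref{eq:Z}) and $h\le H$. Adding the error of $g$ gives
\[
|\partial^\alpha(\vh-v)(x)|\le CH^{\beta-|\alpha|}\Big(1+\Gamma(x)+\sum_ce^{-|y_c|^2/8}\,\overline\Gamma_c(x)\Big).
\]
By Lemma~\ref{lem:pilot}, the bracket has bounded expectation on $\mathcal E$. In the uniform version, it is bounded by $C$ for all $x$ with probability tending to one. Together with Step~1, this proves the theorem.\hfill$\square$

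\subsection{Proof of Theorem 2}

\paragraph{(a)}
Fix a smooth function $0\le\varphi\le1$ supported in $[-\frac12,\frac12]^q$ with $\varphi(0)=1$. Compare the fields $0$ and $\eta^\beta\varphi((x-x_0)/\eta)$, which satisfy (ii) for $0<\eta\le1$.

If $\eta=N^{-1/q}$, no center falls in the support with probability at least $1/4$. The two sample laws are then within total variation distance $3/4$. If $\sigma>0$ and $\eta=(\sigma^2/N)^{1/(2\beta+q)}$, their Kullback--Leibler divergence is at most $N\eta^{2\beta+q}/(2\sigma^2)=1/2$, and Pinsker's inequality gives the same conclusion. In either case, under one of the two fields, any estimator errs at $x_0$ by at least $\eta^\beta/2$ with probability at least $1/8$.

\paragraph{(b)}
We may assume $\sigma>0$. Put $\eta=(\sigma^2/N)^{1/(4+q)}$. Given the centers and covariances, the error is Gaussian with mean $\sum_iw_i(x_0)|\mu_i-x_0|^2\ge0$ and variance $\sigma^2\sum_iw_i(x_0)^2$.

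With probability at least $1/2$, at most $CN\eta^q$ centers lie within $\eta$ of $x_0$. If they carry less than half of the weight, the mean is at least $\eta^2/2$. Otherwise, by Cauchy--Schwarz, the variance is at least $\sigma^2/(4CN\eta^q)=\eta^4/(4C)$. The claim follows, since a Gaussian variable is at least its mean plus its standard deviation with probability at least $0.15$.

\paragraph{(c) and (d)}
In (c), the event $v_1\le N^{-2/q}$ implies $|\mu_1-x_0|^2\le N^{-2/q}(1+|\eps_1|)$. It therefore has probability at most $CN^{-1}\E(1+|\eps_1|)^{q/2}\le C/N$. With probability at least $(1-C/N)^N\ge c_0$, all values exceed $N^{-2/q}$, and so does every convex combination of them. Since $v(x_0)=0$, this proves (c).

In (d), the event $v_1\le N^{-1/q}$ implies $|\mu_1|_1\le N^{-1/q}(1+|\eps_1|)$, which also has probability at most $C/N$. The same argument applies.\hfill$\square$

\subsection{Proof of Corollary 1}
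Let $h_0=(\lambda/N)^{1/q}$ and $K'=K(1+\beta_*/q)$, so that the stated threshold is $\lambda h_0^{\beta_*}$.

Above the threshold, $\sigma^2\ge\lambda h_0^{2\beta}=Nh_0^{2\beta+q}$, so $H_0:=(\sigma^2/N)^{1/(2\beta+q)}\ge h_0$. If $\beta\le2$, apply Theorem~\ref{th:main}(a) with $h=H_0$. If $\beta>2$, apply Theorem~\ref{th:main}(b) with $h=h_0$. Both give $O_p(H_0^\beta)$. Below the threshold, Theorem~\ref{th:main}(a) with $h=h_0$ gives $O_p(h_0^{\beta_*}+\sigma)=O_p(\lambda h_0^{\beta_*})$.

The matching lower bound is Theorem~\ref{th:lower}(c) when $\beta>2$ and $\nu\ge2/q$, and Theorem~\ref{th:lower}(a) in all other cases.\hfill$\square$

\section{Additional implementation details}
The proof needs (\ref{eq:moments}) only up to a negligible error, so $m$ steps of the contraction in Lemma~\ref{lem:steer}, started at zero, are enough. Its hypotheses need not be tested. One can run the iteration and keep the initial widths if the Gram matrix is singular or some $s_i(a)$ leaves $[0,1]$. This does not happen in good cells, and elsewhere the proof uses only $s_i'\in[0,1]$.

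A cell costs $O((n_c+1)m^\kappa)$ arithmetic operations. The pilot costs $O(N)$, and the $\rho_c$ are found by two sweeps along each axis. The total is $N(\log N)^{O(1)}$ operations in exact arithmetic.

\section{Limitations and future work}
The results are asymptotic. The exponent $K$ is large, and we report no experiments. They concern the rule given here, which knows $\beta$, $\sigma$ and $L$, and they do not show that gradient descent finds equally good covariances. The barrier in Theorem~\ref{th:lower}(c) applies to values fixed at the samples, as in the theorem of Jo et al., and not to models that also train the values. The exact logarithmic factor for noiseless data remains open, as does the behavior in the window $N^{-2/q}<\sigma<N^{-2/q}(\log N)^{K'}$.

\end{document}
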